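\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Pt}{\partial_t}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
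\newcommand{\tU}{\widetilde{\mathbf{U}}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\bu}{\bar{\mathbf{u}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Non-uniqueness of strong solutions in distributed control of the compressible Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three dimensional barotropic Navier-Stokes equations, in a bounded domain and with a control added to the momentum equation, are shown to have no control-to-state map on square integrable controls. Consider any smooth state along which the second derivative of the pressure law is not identically zero, and let $2\le q<3$. We construct a control, smooth except at one point and arbitrarily close to the given one in $C([0,T];L^q)$, which drives a continuum of strong solutions from the same smooth data. The densities are positive and belong to $W^{1,q}\cap C^\alpha$, and the velocities belong to $C^{1,\alpha}$, for any prescribed $\alpha<(3-q)/(6-q)$. For $q=2$ this bound is $1/4$. Both thresholds are sharp among strong solutions with Lipschitz velocity and density bounded above and below. Such solutions are unique if the control is in $L^2(0,T;L^3)$. Two of them also coincide if their densities are bounded in $W^{1,q}\cap C^\alpha$ with $\alpha>(3-q)/(6-q)$ and one has acceleration in $L^2(0,T;H^1)$, as one member of our family does.
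\end{abstract}

\section{Introduction}
\subsection{Governing equations}
Let $\Om\subset\mathbb{R}^3$ be a bounded domain of class $C^\infty$, let $T>0$, and set $Q_T=(0,T)\times\Om$. We study a viscous barotropic fluid with density $\rho$ and velocity $\bfu$, acted on by a \emph{distributed control} $\bfU$:
\begin{subequations}\label{NS}\begin{align}
\Pt\rho+\diver(\rho\bfu)&=0,\label{mass}\\
\rho(\Pt\bfu+\bfu\cdot\nabla\bfu)+\nabla p(\rho)&=\diver\mathbb{S}(\nabla\bfu)+\rho\bff+\bfU,\label{mom}\\
\bfu|_{\partial\Om}=0,\qquad(\rho,\bfu)|_{t=0}&=(\rho_0,\bfu_0).
\end{align}\end{subequations}
The body force $\bff\in C^\infty(\overline{Q}_T)$ is given, and the pressure law satisfies $p\in C^\infty(0,\infty)$ and $p'>0$. The stress is Newtonian,
\[
\mathbb{S}(\nabla\bfu)=\mu(\nabla\bfu+\nabla\bfu^T)+\lambda\diver\bfu\,\mathbb{I},\qquad\mu>0,\quad 2\mu+3\lambda\ge0.
\]
We write $\cL\bfu=\diver\mathbb{S}(\nabla\bfu)=\mu\Delta\bfu+(\mu+\lambda)\nabla\diver\bfu$ and $\nu=2\mu+\lambda$.

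\subsection{Notation}
The norm of $L^a(\Om)$ is $\|\cdot\|_a$, and $L^a_t(Y)$ stands for $L^a(0,T;Y)$. We set $Q_t=(0,t)\times\Om$. The space $W^{2,1}_8(Q_t)$ consists of the functions $\bfv$ with $\bfv,\nabla\bfv,\nabla^2\bfv,\Pt\bfv\in L^8(Q_t)$. The acceleration is $\dot\bfu=\Pt\bfu+\bfu\cdot\nabla\bfu$. We let $\cV=H^2(\Om)\cap H^1_0(\Om)$, with dual $\cV'$, and
\[
\|g\|_*=\sup\Big\{\int_\Om g\zeta\dd x:\ \|\zeta\|_{H^1(\Om)}\le1\Big\}.
\]
Both $A\lesssim B$ and $A=O(B)$ mean $|A|\le CB$.

\subsection{Strong solutions of the governing equations}
\begin{definition}\label{strong}
Let $\bfU\in L^2_t(L^2)$. A strong solution of \eqref{NS} is a pair which satisfies the equations almost everywhere, takes the initial data, and has the regularity
\begin{gather}
\rho\in L^\infty_t(H^1),\quad\Pt\rho\in L^\infty_t(L^2),\quad\bfu\in L^\infty_t(H^1_0)\cap L^2_t(H^2),\quad\Pt\bfu\in L^2_t(L^2),\label{class}\\
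\rho>0,\qquad\rho,\ 1/\rho,\ \nabla\bfu\in L^\infty(Q_T).\label{lip}
\end{gather}
A smooth state is a solution $(\trho,\tu)\in C^\infty(\overline{Q}_T)$ with $\trho>0$ on $\overline{Q}_T$. Its control $\tU$ is then smooth as well.
\end{definition}
Doboszczak, Mohan and Sritharan \cite[Theorem 1.1]{dms19} proved that the \emph{linearization} of \eqref{NS} about a smooth state has a unique solution in the class \eqref{class} for every control in $L^2_t(L^2)$. The additional condition \eqref{lip} excludes vacuum and concentration, and gives the velocity a bi-Lipschitz flow. Strong solutions satisfy the energy equality. In particular they are finite energy weak solutions in the sense of \cite{lions,fnp}.

\subsection{Optimal control problem}
The problem treated in \cite{dms19} is to minimize
\[
\mathcal{J}(\rho,\bfu,\bfU)=\frac12\int_0^T\big(\|\rho-\rho_d\|_2^2+\|\bfu-\bfu_d\|_2^2+\|\bfU\|_2^2\big)\dd t
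\]
subject to a state constraint, over the set $\mathcal{U}_{\mathrm{ad}}$ of measurable controls with $\|\bfU(t)\|_2\le R$ for almost every $t$. The maximum principle is obtained there for the linearized dynamics. One regards $\mathcal{J}$ as a function of $\bfU$ alone and applies Ekeland's principle in the metric $d_E(\bfU,\bfU')=\operatorname{meas}\{t:\bfU(t)\ne\bfU'(t)\}$. The authors linearize because the nonlinear theory asks for more regularity of the forcing than control problems provide. Their existence theorem for the nonlinear system \cite{dms18} uses a stronger cost for the same reason.

One would like to know whether this restriction is only technical. A natural hope is that the state is determined by an $L^2$ control at least as long as state constraints keep the density and the velocity gradient bounded. We show that this is false, even for small controls acting on a fluid at rest, and we find the exponents at which uniqueness is restored.

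The known uniqueness theorems leave this question open. Solonnikov \cite{sol} proved local well-posedness for forces in $L^q(Q_T)$ with $q>3$. The weak-strong uniqueness theorems of Germain \cite{ger} and of Feireisl, Jin and Novotn\'y \cite{fjn} need a density gradient in $L^3$ or better. Hoff \cite{hoff} compared rough solutions by a duality argument which needs no regularity of the density when the pressure is linear. Lagrangian methods treat general pressure laws with rough densities \cite{dan,dfp}, and recent results in this direction are \cite{pv,hpz}. A control, however, is given in Eulerian variables, and composing it with two different flows costs a derivative.

As for non-uniqueness, Vishik \cite{vis} and Albritton, Bru\'e and Colombo \cite{abc} constructed distinct incompressible flows with the same force from an unstable self-similar vortex. For the unforced compressible system, Do and Khai \cite{dk} recently obtained distinct finite energy solutions from data that are singular along a circle. Huang and Zhou \cite{hz} used convex integration to obtain distributional solutions which leave the rest state and need not obey the energy inequality. These two results need no force, but they concern solutions far below the class \eqref{lip}. The solutions constructed here have smooth data, are uniformly close to a smooth flow together with their velocity gradients, and separate through an instability of the pressure at vanishing Reynolds number.

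From \cite{vis,abc} we take the idea of prescribing one solution and reading off the force. Constructions in which each scale drives the next appear in other settings in \cite{cm,cp}. The interaction of two high frequencies to give a low one also causes norm inflation for unforced compressible flows in critical Besov spaces with integrability index above $6$ \cite{cmz}. The proof of our H\"older criterion interpolates between the energy estimate and the duality estimate of \cite{hoff}.

\section{The instability and main theorems}
We begin with a formal computation, which is not used in the proofs. At small scales inertia is negligible, and a perturbation $(r,\bfv)$ of a flow with density $\brho$ obeys approximately
\[
\Pt r=-\bfv\cdot\nabla\brho,\qquad\nu\diver\bfv=p'(\brho)r.
\]
Suppose the control imposes $\brho=\rho_*+\e\cos kx_1$ for a time $t$ in a ball of radius $\ell\gg1/k$. A slowly varying velocity with first component $V$ leaves behind the trace $r=t\e kV\sin kx_1$. The trace oscillates and by itself moves almost no fluid. Suppose the control next imposes the shifted pattern $\brho=\rho_*+\e\sin kx_1$. Then $p'(\brho)r$ has the mean value $\frac12p''(\rho_*)t\e^2kV$, which drives a slowly varying velocity near the ball. The new velocity exceeds $V$ by a factor of order
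\[
|p''(\rho_*)|\,t\e^2k\ell/\nu,
\]
and it can leave its own trace in a second ball of twice the size. Infinitely many such steps, accumulating at the initial time, amplify a perturbation out of nothing.

Let us ignore powers of $t$. A fixed gain requires $\e^2k\ell\sim1$. The control has $L^q$ norm $\e k\ell^{3/q}$, which stays bounded for $\e=\ell^{3/q-1}$. This amplitude is small when $q<3$, and the $C^\alpha$ norm $\e k^\alpha$ of the pattern is then small when $\alpha$ is less than
\[
\alpha_q:=\frac{3-q}{6-q}.
\]
Note that $\alpha_2=1/4$. Our main result makes this picture rigorous.

\begin{theorem}\label{main}
Let $(\trho,\tu)$ be a smooth state with control $\tU$, and let $(t_0,x_0)\in[0,T)\times\Om$ satisfy $p''(\trho(t_0,x_0))\ne0$. Fix $2\le q<3$, $0<\alpha<\alpha_q$ and $\delta>0$. Then there exist a control $\bfU$ and strong solutions $(\rho^s,\bfu^s)$, $s\in[0,1]$, of \eqref{NS} on $[0,T]$, all with the control $\bfU$ and with the initial data of $(\trho,\tu)$, such that the following hold.
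\begin{enumerate}
\item[(a)] The control belongs to $C([0,T];L^q)$ and is $C^\infty$ on $\overline{Q}_T\setminus\{(t_0,x_0)\}$. It equals $\tU$ outside $(t_0,t_0+\delta)\times B(x_0,\delta)$, and $\sup_t\|\bfU-\tU\|_q\le\delta$.
\item[(b)] We have $\rho^s\in L^\infty_t(W^{1,q})$, $\Pt\bfu^s,\nabla^2\bfu^s\in L^8_t(L^q)$, and
\[
\sup_{0\le t\le T}\big(\|\rho^s-\trho\|_{C^\alpha(\overline\Om)}+\|\bfu^s-\tu\|_{C^{1,\alpha}(\overline\Om)}\big)\le\delta.
\]
\item[(c)] All the solutions equal $(\trho,\tu)$ for $t\le t_0$. If $s\ne s'$, then neither the densities nor the velocities agree on any time interval $(t_0,t')$.
\item[(d)] The solution with $s=0$ is $C^\infty$ away from $(t_0,x_0)$, and its acceleration belongs to $L^\infty_t(W^{1,\infty})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The simplest case is $\bff=\tU=\tu=0$ with $\trho$ constant and $p(\rho)=\rho^\gamma$, $\gamma>1$. For this pressure law the theorem applies to all smooth data with $\rho_0>0$ on $\overline\Om$ and $\bfu_0|_{\partial\Om}=0$. Indeed one may take $\tu=\bfu_0$, solve \eqref{mass} for $\trho$, and define $\tU$ by \eqref{mom}.
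\end{remark}

The next theorem shows that the bounds on $q$ and $\alpha$ cannot be raised, and that the pressure law has to be nonlinear.

\begin{theorem}\label{uniq}
Two strong solutions $(\rho_1,\bfu_1)$ and $(\rho_2,\bfu_2)$ of \eqref{NS} with the same initial data and the same control $\bfU$ coincide in each of the following cases:
\begin{enumerate}
\item[(i)] $\bfU\in L^2_t(L^3)$;
\item[(ii)] $\dot\bfu_1\in L^2_t(H^1)$ and $\rho_1,\rho_2\in L^\infty_t(W^{1,q}\cap C^\alpha)$ for some $2\le q<3$ and $\alpha_q<\alpha<1$;
\item[(iii)] $\dot\bfu_1\in L^2_t(H^1)$ and $p$ is affine.
\end{enumerate}
\end{theorem}

Case (iii) is a version of Hoff's theorem \cite{hoff}, included for comparison. By parts (b) and (d) of Theorem \ref{main}, case (ii) is false for every $\alpha<\alpha_q$. Thus, for square integrable controls and under the stated condition on one acceleration, the critical H\"older exponent of the density is $1/4$. We do not decide the endpoint $\alpha=\alpha_q$.

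\begin{corollary}
Let $(\trho,\tu)$ be a smooth state with $p''(\trho)\not\equiv0$ and $\sup_t\|\tU\|_2<R$. Impose any state constraint which holds on a neighborhood of $(\trho,\tu)$ in $L^\infty(Q_T)\times L^\infty_t(W^{1,\infty})$. Then there are controls in $\mathcal{U}_{\mathrm{ad}}$, arbitrarily close to $\tU$ both in $L^\infty_t(L^2)$ and in the metric $d_E$, each of which has a continuum of strong solutions satisfying the constraint.
\end{corollary}

This is Theorem \ref{main} with $q=2$ and $\delta$ small. The reduction of the cost to a function of the control, on which the method of \cite{dms19} rests, is therefore unavailable on every neighborhood of such a $\tU$. We make no claim that optimal controls themselves are among these controls.

\section{Mathematical preliminaries}
We use the elliptic estimate $\|\bfv\|_{H^2}\lesssim\|\cL\bfv\|_2$ for $\bfv\in\cV$; see \cite[Lemma 4.32]{ns}.

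\begin{lemma}\label{parab}
Let $(\rho,\bfu)$ satisfy \eqref{mass}, \eqref{class} and \eqref{lip}, let $\bfw\in L^\infty_t(W^{1,\infty})$, and set
\[
\cP\bfv=\rho(\Pt\bfv+\bfu\cdot\nabla\bfv+\bfv\cdot\nabla\bfw)-\cL\bfv.
\]
For $t\le T$ and $\bfg\in L^2(Q_t)$ there is a unique $\bfv\in L^2(0,t;\cV)\cap H^1(0,t;L^2)$ with $\cP\bfv=\bfg$ and $\bfv(0)=0$. It satisfies
\begin{align}
\|\bfv\|_{L^2(0,t;H^1)}&\lesssim\|\bfg\|_{L^2(0,t;H^{-1})},\label{energy}\\
\|\bfv\|_{L^2(Q_t)}&\lesssim\|\bfg\|_{L^2(0,t;\cV')}.\label{dual}
\end{align}
The constants depend on the coefficients only through the suprema of $\rho$, $1/\rho$, $|\bfu|$ and $|\nabla\bfw|$.
\end{lemma}
\begin{proof}
Multiplication by $\Pt\bfv$, Gr\"onwall's lemma and the elliptic estimate give
\[
\|\Pt\bfv\|_{L^2(Q_t)}+\|\bfv\|_{L^2(0,t;\cV)}\lesssim\|\bfg\|_{L^2(Q_t)}.
\]
This uses only the stated suprema, so existence follows by the method of continuity from $\Pt-\cL$. The same argument applies to the backward problem for
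\begin{equation}\label{adjoint}
\cP^*\bpsi=-\rho\big(\Pt\bpsi+\bfu\cdot\nabla\bpsi-(\nabla\bfw)^T\bpsi\big)-\cL\bpsi,
\end{equation}
which is the adjoint of $\cP$ because of \eqref{mass}. Multiplying $\cP\bfv=\bfg$ by $\bfv$ and using \eqref{mass} gives \eqref{energy}. Multiplying it by the solution of $\cP^*\bpsi=\bfv$, $\bpsi(t)=0$, gives \eqref{dual}.
\end{proof}

Since the divergence maps $\cV$ into $H^1$, and $H^1\cdot H^2\subset H^1$, we have
\begin{equation}\label{star}
\|\nabla g\|_{\cV'}\lesssim\|g\|_*,\qquad\|g\bfm\|_{\cV'}\lesssim\|g\|_*\|\bfm\|_{H^1}.
\end{equation}
Next, let $\bfu\in L^\infty_t(W^{1,\infty})$ vanish on $\partial\Om$ and have the flow $X$. Suppose that $r\in H^1(Q_T)$ solves $\Pt r+\diver(r\bfu)=-\diver\mathbf{j}+h$ with $r(0)=0$, where $\mathbf{j}\in L^2_t(H^1_0)$ and $h\in L^2(Q_T)$. Testing with the transported function $\zeta_\tau=\zeta\circ X(t)\circ X(\tau)^{-1}$ gives
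\begin{equation}\label{transport}
\int_\Om r(t)\zeta\dd x=\int_0^t\int_\Om(\mathbf{j}\cdot\nabla\zeta_\tau+h\zeta_\tau)\dd x\dd\tau,\qquad\zeta\in H^1(\Om).
\end{equation}

\begin{lemma}\label{osc}
Let $D\subset\Om$ have measure $O(\ell^3)$. If $g$ vanishes outside $D$, then $\|g\|_*\lesssim\ell\|g\|_2$. If $c\in C_c^\infty(D)$ satisfies $|c|+\ell|\nabla c|\lesssim1$, then for $k>0$ and $z\in H^1(\Om)$,
\[
\|cz\cos ky_1\|_*+\|cz\sin ky_1\|_*\lesssim k^{-1}\big(\|z\|_2+\ell\|\nabla z\|_2\big).
\]
\end{lemma}
\begin{proof}
The embedding $H^1\subset L^6$ gives $\|\zeta\|_{L^2(D)}\lesssim\ell\|\zeta\|_{H^1}$, which is the first claim. For the second, integrate by parts once in $y_1$ and use the same inequality.
\end{proof}

Finally we recall the local theory of Solonnikov \cite{sol}.

\begin{proposition}\label{local}
Let $\bff$ and $\bfU$ be smooth on $[t_1,T]\times\overline\Om$. Let the data at time $t_1$ consist of a strictly positive density in $W^{1,8}$ and a velocity in $W^{7/4,8}$ vanishing on $\partial\Om$. Then \eqref{NS} has a unique local solution with $\rho$ continuous in time with values in $W^{1,8}$ and $\bfu\in W^{2,1}_8$. The solution continues as long as $\|\rho\|_{W^{1,8}}$, $\|1/\rho\|_\infty$ and $\|\bfu\|_{W^{7/4,8}}$ remain bounded.
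\end{proposition}
This is usually stated with the force $\rho\bff$ only. A smooth $\bfU$ does not affect the proof by contraction in Lagrangian variables, where it contributes the term $(\det\nabla X)\,\bfU\circ X$, a locally Lipschitz function of $X$ and $\nabla X$.

\section{Proof of non-uniqueness}
We now prove Theorem \ref{main}. All solutions will follow $(\trho,\tu)$ up to time $t_0$, so we may assume that $t_0=0$ and $x_0=0$. Set $\rho_*=\rho_0(0)$ and $\kappa=\operatorname{sgn}p''(\rho_*)$.

\subsection{Construction of the control}
Choose $\beta$ so large that $\sigma:=\beta(3/q-1)-3$ satisfies
\begin{equation}\label{expo}
\sigma\ge2,\qquad\sigma-1>\alpha(2\sigma+\beta+1).
\end{equation}
This is possible because $(\sigma-1)/(2\sigma+\beta+1)\to\alpha_q$ as $\beta\to\infty$. Since $q\ge2$, we also have $\beta\ge10$ and $2\sigma+1\le\beta$. Fix the gain $G=2^{20}$ and define
\[
\ell_n=2^{-n},\qquad t_n=\ell_n^{1/\beta},\qquad\e_n=t_n^\sigma,\qquad k_n=\frac{k_*}{t_n\e_n^2\ell_n},\qquad I_n=[t_{n+1},t_n].
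\]
Here $k_*=8\nu G2^{-\sigma/\beta}/(\rho_*^2|p''(\rho_*)|)$, so that
\begin{equation}\label{gain}
\tfrac12\rho_*^2|p''(\rho_*)|\,\e_n\e_{n+1}k_{n+1}t_{n+1}=8\nu G/\ell_n.
\end{equation}
We will also need the sequences
\[
d_n=G^{-n}t_n^{1/2}\ell_n^{3/2},\qquad\varrho_n=\e_nk_nt_n^{1/2}d_n=\frac{k_*d_n}{t_n^{1/2}\e_n\ell_n},
\]
which will be the sizes of the velocity and density perturbations. We have $k_{n+1}\le4k_n$ and $k_n\lesssim\ell_n^{-2}$. Hence $d_n$, $d_n/\ell_n$, $\varrho_n$ and $k_n^4d_n$ are decreasing geometric sequences, and
\begin{equation}\label{room}
k_n^9d_n\lesssim t_n.
\end{equation}
Only indices $n\ge n_0$ are used, where $n_0$ is large. Implicit constants may depend on the smooth state and on all quantities fixed in this subsection, but never on $n$, on $n_0$, or on the parameters $N$ and $s$ introduced below.

Let $e_1=(1,0,0)$, $B=B(e_1,1/4)$ and $K(x)=x_1/(4\pi|x|^3)$. Thus $K$ is the derivative in $x_1$ of the fundamental solution of $\Delta$. For $y,y'\in\overline B$ the first component of $y-y'/2$ is at least $1/8$, so $K(y-y'/2)$ is smooth and strictly positive. Pick a nonzero $b\in C_c^\infty(B)$ and set
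\[
W_*(y)=\int_BK(y-y'/2)\,b(y')^2\dd y',\qquad a=\frac{b}{\sqrt{W_*}}\in C_c^\infty(B),
\]
\[
(\cK W)(y)=\int_BK(y-y'/2)\,a(y')^2W(y')\dd y',\qquad y\in B.
\]
Then $\cK W_*=W_*$. Moreover $|\cK W|\lesssim\|W\|_{L^2(B)}W_*$ pointwise. Since $\cK$ preserves positivity, it follows that
\begin{equation}\label{powers}
\sup_{j\ge0}\|\cK^j\|_{L^2(B)\to L^2(B)}<\infty.
\end{equation}

The balls $B_n=\ell_nB$ are pairwise disjoint. Put $D_n=B_n\cup B_{n+1}$ and $a_n(y)=a(y/\ell_n)$. Fix $\chi\in C_c^\infty(2^{-1/\beta},1)$ with $\int\chi^2=1$, and let $\chi_n(t)=\chi(t/t_n)$. This function is supported in the interior of $I_n$, and $\int\chi_n^2\dd t=t_n$. Define the displacement
\[
\xi(t,y)=\sum_{n\ge n_0}\e_n\chi_n(t)\Big(-\frac{a_n(y)\sin k_ny_1}{k_n}+\kappa\frac{a_{n+1}(y)\cos k_{n+1}y_1}{k_{n+1}}\Big).
\]
For $t\in I_n$ it is supported in $D_n$ and satisfies
\begin{equation}\label{xi}
|\Pt^i\nabla^j\xi|\lesssim\e_nt_n^{-i}k_n^{j-1},\qquad0\le i,j\le3.
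\end{equation}
In particular $y\mapsto y+\xi e_1$ is a diffeomorphism of $\overline\Om$ which preserves $D_n$ and is the identity outside it. Let $X$ be the flow of $\tu$. We define a new flow, and the corresponding velocity and density, by
\[
\bar X(t,y)=X(t,y+\xi(t,y)e_1),\qquad\bar J=\det\nabla\bar X,\qquad\bu\circ\bar X=\Pt\bar X,\qquad\brho\circ\bar X=\rho_0/\bar J.
\]
The pair $(\brho,\bu)$ solves \eqref{mass}, and we \emph{define} $\bfU$ so that it solves \eqref{mom}. For a function $g$ we write $\hat g(t,y)=g(t,\bar X(t,y))$.

\begin{lemma}\label{back}
For $n_0$ large, $\bfU$ satisfies part (a) of Theorem \ref{main}, and $(\brho,\bu)$ is a strong solution satisfying (b), with $\delta/2$ in place of $\delta$, and (d). The field $\bfm:=\dot{\bu}-\bff$ is bounded in $L^\infty_t(W^{1,\infty})$. For $t\in I_n$,
\begin{equation}\label{bounds}
\nabla\bar X=\mathbb{I}+O(t_n),\quad|\brho-\trho|\lesssim\e_n,\quad|\nabla\brho|\lesssim\e_nk_n,\quad|\nabla^2\brho|\lesssim k_n^2,\quad|\nabla^2\bu|\lesssim k_n.
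\end{equation}
Moreover $\brho\circ\bar X=\rho^\flat e^{\vartheta}$, where $\rho^\flat=\trho\circ X$ is smooth, $\vartheta$ is supported in $D_n$, and
\begin{gather}
\vartheta=\e_n\chi_n\phi_n+O(\e_nt_n),\qquad\nabla\vartheta=\e_n\chi_n\phi_n^\sharp e_1+O(\e_nk_nt_n),\label{theta}\\
\phi_n:=a_n\cos k_ny_1+\kappa a_{n+1}\sin k_{n+1}y_1,\notag\\
\phi_n^\sharp:=-k_na_n\sin k_ny_1+\kappa k_{n+1}a_{n+1}\cos k_{n+1}y_1.\notag
\end{gather}
\end{lemma}
\begin{proof}
Let $t\in I_n$ and $J=\det\nabla X$. The first bound in \eqref{bounds} follows from $\nabla X=\mathbb{I}+O(t)$ and \eqref{xi}. We have
\[
\vartheta=\log J(t,y)-\log J(t,y+\xi e_1)-\log(1+\partial_1\xi).
\]
The leading part of $\vartheta$ is $-\partial_1\xi$ with the derivative falling on the trigonometric factors, and similarly for $\nabla\vartheta$. All other terms are smaller by a factor $\e_n$ or $(k_n\ell_n)^{-1}$, and both are $O(t_n)$. This gives \eqref{theta}.

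Next, $(\bu-\tu)\circ\bar X=(\partial_1X)(t,y+\xi e_1)\,\Pt\xi$ and $|\nabla^2\bar X|\lesssim\e_nk_n$. The chain rule and \eqref{xi} give
\begin{equation}\label{diffs}
|\nabla^j(\brho-\trho)|\lesssim\e_nk_n^j,\qquad|\nabla^j(\bu-\tu)|\lesssim\e_nt_n^{-1}k_n^{j-1},\qquad j=0,1,2,
\end{equation}
and hence the rest of \eqref{bounds}. Since $\dot{\bu}\circ\bar X=\Pt^2\bar X$ and $|\nabla\Pt^2\xi|\lesssim\e_nt_n^{-2}\le1$, the acceleration is uniformly Lipschitz in $x$.

The differences $\brho-\trho$, $\bu-\tu$ and $\bfU-\tU$ are supported in $X(t,D_n)$. This set has measure $O(\ell_n^3)$ and lies within distance $O(t_n)$ of the origin. There $|\bfU-\tU|\lesssim\e_nk_n/t_n$ by \eqref{diffs}. Thus
\[
\|\bfU-\tU\|_q+\|\nabla(\brho-\trho)\|_q+\|\nabla^2(\bu-\tu)\|_q\lesssim\e_nk_nt_n^{-1}\ell_n^{3/q}=k_*t_n.
\]
Interpolation in \eqref{diffs} also gives
\[
\|\brho-\trho\|_{C^\alpha}+\|\bu-\tu\|_{C^{1,\alpha}}\lesssim\e_nt_n^{-1}k_n^\alpha,
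\]
which tends to zero by \eqref{expo}. The bounds on $\Pt\brho$ and $\Pt\bu$ follow from \eqref{mass} and from the bound on $\dot{\bu}$.
\end{proof}

The maps $\bar X(t,\cdot)$ are uniformly bi-Lipschitz. Therefore $g$ and $\hat g$ have equivalent norms in $L^2$ and in $H^1$, and $\|g\|_*$ is equivalent to $\|\hat g\bar J\|_*$.

\subsection{The approximating problems}
For $W\in L^2(B)$, define a pressure $\Pi_n[W]$, supported in $I_n$ in time, by
\begin{equation}\label{Pi}
\big(\Pi_n[W]\circ\bar X\big)\,\bar J=\frac{8\nu G}{\ell_n}\,\chi_n(t)\,(a^2W)(y/\ell_{n+1}).
\end{equation}
By Lemma \ref{osc},
\begin{equation}\label{Pisize}
\|\nabla\Pi_n[W]\|_{L^2(I_n;\cV')}\lesssim d_nG^n\|W\|_{L^2(B)}.
\end{equation}
Fix $N>n_0$ and $0<s\le1$. We start the instability with the smooth force
\[
\bfg=-\nabla\Pi_N[W_{N+1}],\qquad W_{N+1}:=sG^{-N-1}W_*.
\]
We have $\|\Pi_N[W_{N+1}]\|_2\lesssim sG^{-N}\ell_N^{1/2}$ and $|\bfg|\lesssim sG^{-N}k_N/\ell_N$, so that
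\begin{equation}\label{seed}
\|\bfg\|_{L^2_t(H^{-1})}\lesssim sd_N/\ell_N,\qquad\|\bfg\|_{L^8(Q_T)}\lesssim sk_N^4d_N.
\end{equation}
The control $\bfU+\bfg$ is smooth for $t\ge t_{N+1}$. Let $(\rho,\bfu)=(\brho+r,\bu+\bfv)$ be the solution given by Proposition \ref{local} for this control, with $(r,\bfv)=0$ at time $t_{N+1}$. Extend $(r,\bfv)$ by zero to earlier times. With $\cP$ as in Lemma \ref{parab} for the coefficients $(\brho,\bu,\bu)$, the perturbation satisfies
\begin{subequations}\begin{align}
\Pt r+\diver(r\bu)+\diver(\brho\bfv)&=h,\label{req}\\
\cP\bfv+\nabla(p'(\brho)r)+r\bfm&=\bfg+\bfn,\label{veq}
\end{align}\end{subequations}
where $h=-\diver(r\bfv)$ and
\[
\bfn=-r(\Pt\bfv+\bu\cdot\nabla\bfv+\bfv\cdot\nabla\bu)-\rho\,\bfv\cdot\nabla\bfv-\nabla\big(p(\rho)-p(\brho)-p'(\brho)r\big).
\]
The quantity that is amplified is the time average
\[
W_n(y)=\frac1{t_n}\int_{I_n}\chi_n(t)\,\hat v_1(t,\ell_ny)\dd t,\qquad y\in B,\quad n_0\le n\le N,
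\]
where $v_1$ is the first component of $\bfv$. The quadratic terms are controlled by
\[
H(t)=\sup_{\tau\le t}\|r(\tau)\|_{W^{1,8}}+\|\bfv\|_{W^{2,1}_8(Q_t)}.
\]
Since $\bfv$ vanishes initially, the trace and Sobolev embeddings give, uniformly in $t$,
\begin{equation}\label{embed}
\|r(t)\|_{C^{5/8}}+\|\bfv(t)\|_{W^{7/4,8}}+\|\bfv(t)\|_{C^{1,3/8}}\lesssim H(t).
\end{equation}
Let $k(t)=k_n$ for $t\in I_n$, $n\ge n_0$, and $k(t)=0$ for $t>t_{n_0}$. The next estimate is proved in the Appendix.

\begin{lemma}\label{high}
There is $\delta_0>0$ such that, if $n_0$ is large and $H(t)\le\delta_0$, then $\rho\ge\frac12\inf\brho$ on $Q_t$ and
\[
H(t)\lesssim\|\bfg\|_{L^8(Q_t)}+\Big(\int_0^t\big(k^3\|r\|_2\big)^8\dd\tau\Big)^{1/8}+\int_0^tk^4\|\bfv\|_2\dd\tau.
\]
\end{lemma}

\subsection{The amplification estimate}
\begin{proposition}\label{amp}
Let $n_0$ be large. Suppose that the solution exists up to a time $t^*\le t_{n_0}$, that $H(t^*)\le\delta_0$, and that
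\begin{equation}\label{boot}
H(t)\le s^{3/4}k_n^4d_n\qquad\text{for }t\in I_n,\quad t\le t^*,\quad n_0\le n\le N.
\end{equation}
Then, for the same $t$ and $n$,
\begin{equation}\label{low}
\|\bfv\|_{L^2(Q_t)}\lesssim sd_n,\qquad\|r(t)\|_2\lesssim s\varrho_n.
\end{equation}
Furthermore, whenever $t_n\le t^*$,
\begin{equation}\label{asym}
\|G^nW_n-sW_*\|_{L^2(B)}\lesssim st_n.
\end{equation}
\end{proposition}

\begin{proof}
Throughout the proof time intervals are truncated at $t^*$, and $t\in I_n$ with $n_0\le n\le N$. Define the finite number
\[
\cE=s+\max_{n_0\le j\le N}\ \sup_{\tau\in I_j}\ \|\bfv\|_{L^2(Q_\tau)}/d_j.
\]
By a change of variables and the Cauchy-Schwarz inequality,
\begin{equation}\label{Wsize}
G^j\|W_j\|_{L^2(B)}\lesssim\cE\qquad\text{if }t_j\le t^*,\quad j\le N+1.
\end{equation}
The terms $h$ and $\bfn$ are quadratic, and their only large coefficient is $\nabla\brho$. Hence \eqref{embed}, \eqref{boot} and \eqref{room} give
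\begin{equation}\label{quad}
\sup_{I_n}\|h\|_2+\|\bfn\|_{L^2(I_n\times\Om)}\lesssim k_n\big(s^{3/4}k_n^4d_n\big)^2\lesssim st_nd_n.
\end{equation}
Below, sums over the earlier stages $j\ge n$ are geometric and are bounded by a multiple of their first term.

\medskip\noindent\emph{Step 1: the density.} Formula \eqref{transport} applied to \eqref{req} gives
\begin{equation}\label{rneg}
\|r(t)\|_*\lesssim\int_0^t(\|\bfv\|_2+\|h\|_2)\dd\tau\lesssim t_n^{1/2}d_n\cE.
\end{equation}
Let $Z=(r/\brho)\circ\bar X$, so that $\hat r\bar J=\rho_0Z$. Equation \eqref{req} reads
\begin{equation}\label{Zeq}
\Pt Z=-\big(\diver\bfv+\bfv\cdot\nabla\log\brho-h/\brho\big)\circ\bar X.
\end{equation}
With $S=\sup_{\tau\le t}\|r(\tau)\|_2$, this and \eqref{bounds} give
\[
S\lesssim t_n^{1/2}\|\nabla\bfv\|_{L^2(Q_t)}+\sum_{j\ge n}\e_jk_jt_j^{1/2}d_j\,\cE\lesssim t_n^{1/2}\|\nabla\bfv\|_{L^2(Q_t)}+\varrho_n\cE.
\]
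On the other hand \eqref{energy}, \eqref{veq}, \eqref{seed} and \eqref{quad} give $\|\nabla\bfv\|_{L^2(Q_t)}\lesssim t_n^{1/2}(S+\varrho_n\cE)$. Since $t_n\le t_{n_0}$ is small, we conclude that
\begin{equation}\label{rough}
\|r(t)\|_2\lesssim\varrho_n\cE,\qquad\|\nabla\bfv\|_{L^2(Q_t)}\lesssim t_n^{1/2}\varrho_n\cE.
\end{equation}
On $I_j$, \eqref{bounds} and \eqref{theta} show that
\[
(\bfv\cdot\nabla\log\brho)\circ\bar X=\big((\nabla\bar X)^{-1}\hat\bfv\big)\cdot\nabla(\log\rho^\flat+\vartheta)=\e_j\chi_j\phi_j^\sharp\,\hat v_1+O(\e_jk_jt_j|\hat\bfv|),
\]
where we used $\e_jk_jt_j\gtrsim1$. Integrating \eqref{Zeq} and using \eqref{rough}, we find
\begin{equation}\label{Zform}
Z=-\sum_{j=n}^N\e_j\phi_j^\sharp z_j+Z',\qquad z_j(t,y):=\int_0^t\chi_j\hat v_1\dd\tau,\qquad\|Z'(t)\|_2\lesssim t_n\varrho_n\cE.
\end{equation}
In addition, for $j=n$ and $j=n+1$,
\begin{equation}\label{zsize}
\|z_j(t)\|_2+\ell_n\|\nabla z_j(t)\|_2\lesssim\big(t_n^{1/2}d_n+\ell_nt_n\varrho_n\big)\cE\lesssim\e_n^{-1}t_n^{1/2}d_n\cE.
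\end{equation}

\medskip\noindent\emph{Step 2: the pressure.} We claim that
\begin{equation}\label{press}
\|p'(\brho)r-\Pi_n[W_{n+1}]\|_*\lesssim t_n^{1/2}d_n\cE\qquad\text{on }I_n,
\end{equation}
where the term $\Pi_n[W_{n+1}]$ is to be omitted if $n=N$. On $D_n$ both $\rho_0$ and $\rho^\flat$ equal $\rho_*+O(t_n)$. By \eqref{theta} and Taylor's formula,
\[
\big((p'(\brho)r)\circ\bar X\big)\bar J=p'(\rho^\flat)\,\hat r\bar J+\rho_*^2p''(\rho_*)\,\e_n\chi_n\phi_nZ+O(\e_nt_n)\mathbf{1}_{D_n}Z.
\]
Since $p'(\rho^\flat)$ is smooth, the first term obeys the required bound by \eqref{rneg}. By Lemma \ref{osc}, \eqref{rough} and \eqref{Zform}, the last term and the contribution of $Z'$ to the second term have $\|\cdot\|_*$ norm at most
\[
C\ell_n\e_nt_n\varrho_n\cE=Ck_*t_n^{1/2}d_n\cE.
\]
The balls $B_j$ are disjoint, so $\phi_n\phi_j^\sharp=0$ for $j\ge n+2$, and
\begin{align*}
\phi_n\phi_n^\sharp&=-\tfrac12k_na_n^2\sin2k_ny_1+\tfrac12k_{n+1}a_{n+1}^2\sin2k_{n+1}y_1,\\
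\phi_n\phi_{n+1}^\sharp&=-\tfrac12\kappa k_{n+1}a_{n+1}^2\,(1-\cos2k_{n+1}y_1).
\end{align*}
By Lemma \ref{osc} and \eqref{zsize}, each of the three oscillating terms contributes at most
\[
C\e_n^2\cdot\e_n^{-1}t_n^{1/2}d_n\cE\lesssim t_n^{1/2}d_n\cE.
\]
The only remaining term, which is present when $n<N$, is
\[
\tfrac12\rho_*^2|p''(\rho_*)|\,\e_n\e_{n+1}k_{n+1}\,\chi_na_{n+1}^2z_{n+1}.
\]
On $I_n\times B_{n+1}$ we have $z_{n+1}=t_{n+1}W_{n+1}(y/\ell_{n+1})$. By \eqref{gain} this term is the right side of \eqref{Pi} with $W=W_{n+1}$, which proves \eqref{press}.

For $n=N$ the omitted term is supplied by $\bfg$. Combining \eqref{veq}, \eqref{star}, \eqref{quad}, \eqref{rneg} and \eqref{press}, we obtain for every $n_0\le n\le N$
\begin{equation}\label{reduced}
\cP\bfv=-\nabla\Pi_n[W_{n+1}]+\bfe\quad\text{on }I_n,\qquad\|\bfe\|_{L^2(I_n;\cV')}\lesssim t_nd_n\cE.
\end{equation}

\medskip\noindent\emph{Step 3: transfer to the next ball.} Suppose that $t_n\le t^*$. We claim that
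\begin{equation}\label{rec}
\|W_n-G\cK W_{n+1}\|_{L^2(B)}\lesssim t_nG^{-n}\cE.
\end{equation}
Let $F\in C_c^\infty(B)$ have unit $L^2$ norm. Define $\bfF$ by $\hat\bfF\bar J=F(y/\ell_n)e_1$, and let $\bpsi(t)\in\cV$ solve $-\cL\bpsi=\bfF$. Then
\[
\|\bfF\|_2\lesssim\ell_n^{3/2},\qquad\|\bfF\|_{6/5}\lesssim\ell_n^{5/2},\qquad\Pt\bfF=-\diver(\bfF\otimes\bu).
\]
Consequently $\|\bfF\|_{H^{-1}}+\|\Pt\bfF\|_{\cV'}\lesssim\ell_n^{5/2}$. The elliptic estimate and its dual give
\[
\|\bpsi\|_{H^2}\lesssim\ell_n^{3/2},\qquad\|\bpsi\|_{H^1}+\|\Pt\bpsi\|_2\lesssim\ell_n^{5/2}.
\]
We test \eqref{reduced} with $\chi_n\bpsi$. By \eqref{adjoint}, $\cP^*(\chi_n\bpsi)$ equals $\chi_n\bfF$ up to a term of $L^2$ norm $O(\ell_n^{5/2}/t_n)$. Moreover
\[
\int_{I_n}\chi_n\int_\Om\bfv\cdot\bfF\dd x\dd t=t_n\ell_n^3\int_BFW_n\dd y.
\]
The error terms add up to at most
\[
C\big(d_n\cE\cdot t_n^{-1/2}\ell_n^{5/2}+t_nd_n\cE\cdot t_n^{1/2}\ell_n^{3/2}\big)\lesssim t_n\ell_n^3\cdot t_nG^{-n}\cE,
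\]
because $\ell_n\le t_n^2$. Therefore
\begin{equation}\label{tested}
\int_BFW_n\dd y=\frac1{t_n\ell_n^3}\int_{I_n}\chi_n\int_\Om\Pi_n[W_{n+1}]\diver\bpsi\dd x\dd t+O(t_nG^{-n}\cE).
\end{equation}

It remains to compute $\diver\bpsi$ on the support of $\Pi_n$. Let $F_1$ denote the first component of $\bfF$. Since $-\nu\Delta\diver\bpsi=\partial_1F_1$, the function $\nu\diver\bpsi+K*F_1$ is harmonic in $\Om$. Its $L^2$ norm is $O(\ell_n^{5/2})$ by the Hardy-Littlewood-Sobolev inequality. Hence it is $O(\ell_n^{5/2})$ pointwise in a fixed neighborhood of the origin. For $y,y'\in B$, \eqref{bounds} gives
\[
\bar X(t,\ell_ny)-\bar X(t,\ell_{n+1}y')=\ell_n\big(y-y'/2+O(t_n)\big).
\]
The kernel $K$ is odd and homogeneous of degree $-2$, so
\[
\nu(\diver\bpsi)\big(t,\bar X(t,\ell_{n+1}y')\big)=\ell_n\Big(\int_BK(y-y'/2)F(y)\dd y+O(t_n)\Big).
\]
With \eqref{Pi} and $8\ell_{n+1}^3=\ell_n^3$, this yields
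\[
\int_\Om\Pi_n[W_{n+1}]\diver\bpsi\dd x=G\ell_n^3\chi_n(t)\Big(\int_BF\,\cK W_{n+1}\dd y+O\big(t_n\|W_{n+1}\|_{L^2(B)}\big)\Big).
\]
Insert this in \eqref{tested}, use $\int\chi_n^2\dd t=t_n$ and \eqref{Wsize}, and take the supremum over $F$. This proves \eqref{rec}.

\medskip\noindent\emph{Step 4: conclusion.} We iterate \eqref{rec}, starting from $G^{N+1}W_{N+1}=sW_*$. Since $\cK W_*=W_*$, the bound \eqref{powers} gives
\begin{equation}\label{asymE}
\|G^nW_n-sW_*\|_{L^2(B)}\lesssim\sum_{j\ge n}t_j\cE\lesssim t_n\cE\qquad\text{if }t_n\le t^*.
\end{equation}
Now let $t\in I_n$, $t\le t^*$. Then \eqref{asymE} is available for all larger indices. By \eqref{dual}, \eqref{reduced} and \eqref{Pisize},
\[
\|\bfv\|_{L^2(Q_t)}\lesssim\sum_{j=n}^Nd_j\big(G^{j}\|W_{j+1}\|_{L^2(B)}+t_j\cE\big)\lesssim d_n(s+t_n\cE).
\]
Thus $\cE\lesssim s+t_{n_0}\cE$, and so $\cE\lesssim s$ if $n_0$ is large. Together with \eqref{rough} and \eqref{asymE}, this proves the proposition.
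\end{proof}

\subsection{Passage to the limit}
Fix $n_0$ large enough for Lemmas \ref{back} and \ref{high} and Proposition \ref{amp}. The function
\[
\mathcal{H}(t)=\max\Big\{H(t),\ \max_{n_0\le n\le N}\frac{H(\min\{t,t_n\})}{k_n^4d_n}\Big\}
\]
is continuous on the interval of existence and vanishes at $t_{N+1}$. Suppose that $s^{3/4}\le\delta_0$ and $\mathcal{H}(t^*)\le s^{3/4}$. Then Proposition \ref{amp} applies up to time $\min\{t^*,t_{n_0}\}$. Insert \eqref{low} and \eqref{seed} in Lemma \ref{high} and use $\varrho_n\le k_nd_n$. This gives $H(t)\lesssim sk_n^4d_n$ for $t\in I_n$, $t\le t^*$, and also $H(t^*)\lesssim s$. Hence
\[
\mathcal{H}(t^*)\le C_1s,
\]
with $C_1$ independent of $N$ and $s$. Choose $s_0>0$ such that $s_0^{3/4}\le\delta_0$ and $C_1s_0^{1/4}\le1/2$. For $s\le s_0$, a continuity argument shows that $\mathcal{H}\le C_1s$ throughout the interval of existence. By \eqref{embed} and Proposition \ref{local}, the solution exists on all of $[0,T]$.

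Fix $s\in(0,s_0]$ and denote this solution by $(\brho+r^N,\bu+\bfv^N)$. The sequence $\bfv^N$ is bounded in $W^{2,1}_8(Q_T)$, the sequence $r^N$ is bounded in $L^\infty_t(W^{1,8})$, and $\Pt r^N$ is bounded in $L^\infty_t(L^q)$ by \eqref{mass}. Along a subsequence they converge weakly or weakly-$*$ in these spaces, and
\[
\bfv^N\to\bfv^s\quad\text{in }C([0,T];C^1(\overline\Om)),\qquad r^N\to r^s\quad\text{in }C(\overline{Q}_T).
\]
The additional force $\bfg$ tends to zero in $L^8(Q_T)$ by \eqref{seed}. Therefore $(\rho^s,\bfu^s)=(\brho+r^s,\bu+\bfv^s)$ is a strong solution of \eqref{NS} with the control $\bfU$ and the data $(\rho_0,\bfu_0)$. For $s=0$ we take $(\brho,\bu)$. After decreasing $s_0$, property (b) follows from Lemma \ref{back}, \eqref{embed} and $H(T)\le C_1s$.

For each fixed $n$, the estimate \eqref{asym} passes to the limit $N\to\infty$. The averages $W_n$ formed from $\bfv^s$ thus satisfy
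\[
G^nW_n\to sW_*\quad\text{in }L^2(B)\text{ as }n\to\infty.
\]
So $s$ is determined by the restriction of $\bfu^s$ to any interval $(0,t')$. If two densities $\rho^s$ and $\rho^{s'}$ agreed on such an interval, then $\bfu^s-\bfu^{s'}$ would solve $\cP\bfv=0$ there, with the coefficients $(\rho^s,\bfu^s,\bfu^{s'})$. Lemma \ref{parab} would give $\bfu^s=\bfu^{s'}$ on that interval, and hence $s=s'$. This proves (c). Rescaling the parameter interval $[0,s_0]$ to $[0,1]$ completes the proof of Theorem \ref{main}.\qed

\section{Uniqueness of controlled states}
In this section we prove Theorem \ref{uniq}.

\begin{proof}[Proof of (i)]
Let $X_i$ be the flow of $\bfu_i$, and let $\bfw_i=\bfu_i\circ X_i$. We work on an initial time interval on which $\|\nabla X_i-\mathbb{I}\|_\infty$ is small. Its length depends only on the bounds in \eqref{lip}, so the argument can be repeated up to time $T$. Testing \eqref{mom} with $\bpsi\circ X_i^{-1}$, where $\bpsi\in H^1_0$, gives
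\[
\int_\Om\big(\rho_0\Pt\bfw_i\cdot\bpsi+\mathbb{T}_i:\nabla\bpsi\big)\dd y=\int_\Om\rho_0(\bff\circ X_i)\cdot\bpsi\dd y+\int_\Om\bfU\cdot(\bpsi\circ X_i^{-1})\dd x,
\]
\[
\mathbb{T}_i=\Big(\mathbb{S}\big(\nabla\bfw_i(\nabla X_i)^{-1}\big)-p\big(\rho_0/\det\nabla X_i\big)\mathbb{I}\Big)\operatorname{cof}\nabla X_i.
\]
Set $\bfw=\bfw_1-\bfw_2$ and $\mathbf{d}=X_1-X_2=\int_0^t\bfw\dd\tau$. Since $\nabla\bfw_i$ is bounded,
\[
|\mathbb{T}_1-\mathbb{T}_2-\mathbb{S}(\nabla\bfw)|\le\tfrac{\mu}{2}|\nabla\bfw|+C|\nabla\mathbf{d}|.
\]
Extend $X_i$ by the identity and $\bpsi$ by zero outside $\Om$. The maps $X_\theta=X_2+\theta\mathbf{d}$, $0\le\theta\le1$, are uniformly bi-Lipschitz on $\mathbb{R}^3$, and
\[
\partial_\theta(\bpsi\circ X_\theta^{-1})=-\big(\nabla\bpsi\,(\nabla X_\theta)^{-1}\mathbf{d}\big)\circ X_\theta^{-1}.
\]
Hence
\[
\|\bpsi\circ X_1^{-1}-\bpsi\circ X_2^{-1}\|_{3/2}\lesssim\|\nabla\bpsi\|_2\|\mathbf{d}\|_6\lesssim\|\nabla\bpsi\|_2\|\nabla\mathbf{d}\|_2.
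\]
Subtract the two equations, take $\bpsi=\bfw$, and apply Young's inequality. We obtain
\[
\frac{\mathrm{d}}{\mathrm{d}t}\int_\Om\rho_0|\bfw|^2\dd y+\frac\mu2\|\nabla\bfw\|_2^2\lesssim(1+\|\bfU\|_3^2)\|\nabla\mathbf{d}\|_2^2\lesssim(1+\|\bfU\|_3^2)\int_0^t\|\nabla\bfw\|_2^2\dd\tau.
\]
Gr\"onwall's lemma gives $\bfw=0$. So the flows, the velocities and the densities coincide.
\end{proof}

For case (ii) we use the interpolation spaces
\[
Y=[L^2,H^1]_{1/2}=H^{1/2}(\Om),\qquad Y_0=[L^2,H^1_0]_{1/2}.
\]
Recall from \cite[Chapter 1]{lm} that $\|w\|_{Y_0}^2$ is equivalent to $\|w\|_Y^2+\int_\Om|w|^2\operatorname{dist}(x,\partial\Om)^{-1}\dd x$.

\begin{lemma}\label{mult}
Let $c\in W^{1,q}(\Om)\cap C^\alpha(\overline\Om)$ with $2\le q<3$ and $\alpha_q<\alpha<1$. Then multiplication by $c$ is bounded on $Y$ and on $Y_0$, with norm $O(\|c\|_{W^{1,q}}+\|c\|_{C^\alpha})$.
\end{lemma}
\begin{proof}
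Normalize $c$, and extend it to $\mathbb{R}^3$ with comparable norms. For $\Delta_zc=c(\cdot+z)-c$ we have
\[
\|\Delta_zc\|_{L^6}^6\le\|\Delta_zc\|_{L^\infty}^{6-q}\|\Delta_zc\|_{L^q}^q\lesssim|z|^{3\omega},\qquad\omega:=\frac{\alpha(6-q)+q}{3}.
\]
The condition $\alpha>\alpha_q$ says exactly that $\omega>1$. Using the double integral form of the $H^{1/2}$ norm and the embedding $Y\subset L^3$, we get
\[
\|cw\|_Y^2\lesssim\|w\|_Y^2+\int_{|z|\le\operatorname{diam}\Om}\frac{\|w\|_3^2\,\|\Delta_zc\|_{L^6}^2}{|z|^4}\dd z\lesssim\|w\|_Y^2.
\]
The claim for $Y_0$ follows because $c$ is bounded.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Let $r=\rho_2-\rho_1$, $\bfv=\bfu_2-\bfu_1$ and $\bfm=\dot\bfu_1-\bff\in L^2_t(H^1)$. Let $\cP$ have the coefficients $(\rho_2,\bfu_2,\bfu_1)$. The control cancels in the difference of the equations, which reads
\[
\Pt r+\diver(r\bfu_2)=-\diver(\rho_1\bfv),\qquad\cP\bfv=-\nabla(Pr)-r\bfm,\qquad P:=\int_0^1p'(\rho_1+\theta r)\dd\theta.
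\]

In case (ii), Lemma \ref{mult} applies to $\rho_1$ and to $P$, uniformly in time. The bilinear form $\int_\Om\mathbf{j}\cdot\nabla\zeta\dd x$ is bounded on $L^2\times H^1$ and, after an integration by parts, on $H^1_0\times L^2$. By interpolation it is bounded on $Y_0\times Y$. Bi-Lipschitz changes of variables preserve $Y$, so \eqref{transport} gives
\begin{equation}\label{u1}
\|r(t)\|_{Y'}\lesssim\int_0^t\|\rho_1\bfv\|_{Y_0}\dd\tau\lesssim\int_0^t\|\bfv\|_{Y_0}\dd\tau.
\end{equation}
By Lemma \ref{parab} and \eqref{star}, the operator $\pi\mapsto\cP^{-1}\nabla\pi$ extends boundedly from $L^2(Q_t)$ to $L^2(0,t;H^1_0)$, and from $L^2(0,t;(H^1)')$ to $L^2(Q_t)$. By interpolation it is bounded from $L^2(0,t;Y')$ to $L^2(0,t;Y_0)$. Also $\|Pr\|_{Y'}\lesssim\|r\|_{Y'}$. Finally $H^1\cdot H^1\subset W^{1,3/2}\subset Y$, so $\|r\bfm\|_{H^{-1}}\lesssim\|r\|_{Y'}\|\bfm\|_{H^1}$, and this term is handled by \eqref{energy}. Altogether
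\begin{equation}\label{u2}
\int_0^t\|\bfv\|_{Y_0}^2\dd\tau\lesssim\int_0^t(1+\|\bfm\|_{H^1}^2)\|r\|_{Y'}^2\dd\tau.
\end{equation}
Gr\"onwall's lemma applied to \eqref{u1} and \eqref{u2} gives $r=0$ and $\bfv=0$.

In case (iii) the function $P$ is constant. Then \eqref{u1} and \eqref{u2} hold with $Y=H^1$ and $Y_0=L^2$, directly from \eqref{transport}, \eqref{dual} and \eqref{star}, and the conclusion is the same.
\end{proof}

\appendix
\section{Proof of Lemma \ref{high}}
By \eqref{embed}, if $\delta_0$ is small then $\rho$ lies between $\frac12\inf\brho$ and $2\sup\brho$, and $\nabla\bfu$ is bounded. By Lemma \ref{back}, at all times
\[
|\nabla\brho|+|\nabla^2\bu|\lesssim1+k,\qquad|\nabla^2\brho|\lesssim1+k^2.
\]
The Gagliardo-Nirenberg inequalities give
\[
\|r\|_8\lesssim\|r\|_{W^{1,8}}^{9/17}\|r\|_2^{8/17},\qquad\|\bfv\|_8\lesssim\|\bfv\|_{W^{2,8}}^{9/25}\|\bfv\|_2^{16/25},\qquad\|\nabla\bfv\|_8\lesssim\|\bfv\|_{W^{2,8}}^{17/25}\|\bfv\|_2^{8/25}.
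\]
Since $k$ is either zero or at least one, Young's inequality yields
\begin{equation}\label{gn}
k\|r\|_8\lesssim\|r\|_{W^{1,8}}+k^3\|r\|_2,\qquad k\|\nabla\bfv\|_8+k^2\|\bfv\|_8\lesssim\|\bfv\|_{W^{2,8}}+k^4\|\bfv\|_2.
\end{equation}

We write the equation for $\bfv$ with a smooth leading coefficient:
\[
\trho\,\Pt\bfv-\cL\bfv=(\trho-\rho)\Pt\bfv-\rho(\bu\cdot\nabla\bfv+\bfv\cdot\nabla\bu+\bfv\cdot\nabla\bfv)-\nabla\big(p(\rho)-p(\brho)\big)-r\bfm+\bfg.
\]
The Dirichlet problem for $\trho\,\Pt-\cL$ has maximal $L^8$ regularity \cite{dhp}. That is, for zero initial data and uniformly in $t\le T$,
\[
\|\bfv\|_{W^{2,1}_8(Q_t)}\lesssim\|\trho\,\Pt\bfv-\cL\bfv\|_{L^8(Q_t)}.
\]
Since $|\trho-\rho|\lesssim\e_{n_0}+\delta_0$, the term $(\trho-\rho)\Pt\bfv$ can be absorbed. At time $\tau$, the convective terms and $r\bfm$ are $O(H(\tau))$ by \eqref{embed}. The pressure term satisfies
\[
\|\nabla(p(\rho)-p(\brho))\|_8\lesssim\|r\|_{W^{1,8}}+k\|r\|_8.
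\]
With \eqref{gn} we obtain
\begin{equation}\label{a1}
\|\bfv\|_{W^{2,1}_8(Q_t)}^8\lesssim\|\bfg\|_{L^8(Q_t)}^8+\int_0^t\big(H^8+(k^3\|r\|_2)^8\big)\dd\tau.
\end{equation}

The density perturbation solves $\Pt r+\bfu\cdot\nabla r=-r\diver\bfu-\diver(\brho\bfv)$. As $\nabla\bfu$ is bounded and $\bfu$ vanishes on $\partial\Om$, the usual transport estimate gives
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\|r\|_{W^{1,8}}&\lesssim\|r\|_{W^{1,8}}+\|r\nabla\diver\bfu\|_8+\|\diver(\brho\bfv)\|_{W^{1,8}}\\
&\lesssim\|r\|_{W^{1,8}}+\|\bfv\|_{W^{2,8}}+k\|r\|_8+k\|\nabla\bfv\|_8+k^2\|\bfv\|_8.
\end{align*}
Here we used $\|r\|_\infty\lesssim1$. By \eqref{gn} and Gr\"onwall's lemma,
\begin{equation}\label{a2}
\sup_{\tau\le t}\|r(\tau)\|_{W^{1,8}}\lesssim\|\bfv\|_{W^{2,1}_8(Q_t)}+\int_0^t\big(k^3\|r\|_2+k^4\|\bfv\|_2\big)\dd\tau.
\end{equation}
Let $M(t)$ denote the right side of the estimate in Lemma \ref{high}. It is nondecreasing, and \eqref{a1} and \eqref{a2} give
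\[
H(t)^8\lesssim M(t)^8+\int_0^tH(\tau)^8\dd\tau.
\]
The same inequality holds at all earlier times, so Gr\"onwall's lemma gives $H(t)\lesssim M(t)$.\qed

\end{document}
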